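# A Passivity Condition for Matching-Controlled Power Converters: a Short Proof based on Maximum Power Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Arghir, Jouini and Dörfler that an averaged three-phase converter under synchronous machine matching control is strictly passive, in its own rotating frame, relative to any equilibrium that satisfies an explicit damping condition. We prove it under the same hypotheses, using only superposition and the nonnegativity of a square. A frequency error acts on the filter as two sources, and the condition states that their available power is less than the DC-side loss. No matrix has to be tested for definiteness, and the dissipation margin is explicit. For a load consisting of a passive admittance and a current that is constant in the rotating frame, we then recover the stability results for DC-side P and PID control under the corresponding damping condition, with exponential convergence.

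## 1 Introduction

As power converters replace synchronous machines (SMs), they must take over the task of setting the grid frequency. The *matching control* of Arghir et al. (2018) does so by rotating the modulation vector at a speed proportional to the DC voltage, which gives the converter the equations of an SM. The main guarantee for this design is their Theorem 3: under a damping condition, the converter is *strictly passive* relative to an equilibrium. Their results on global stability (Corollary 4) and frequency regulation (Theorem 6) rest on the same computation.

The proofs of this property known to us all end in a matrix test. Following Caliskan and Tabuada (2014), Arghir et al. (2018) expand the nonlinear error dynamics, collect the derivative of the error energy in a $5\times5$ matrix, and evaluate its leading principal minors. Khodabakhshloo et al. (2026) treat an SM without a terminal capacitor in the same way, using a Schur complement. Monshizadeh et al. (2019) give a general criterion for *shifted passivity* of port-Hamiltonian systems, which leaves a matrix inequality to be verified for each model.

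The tools used here are classical. The storage function is the energy of the error, as in the works above and in Sanders and Verghese (1992) and Jayawardhana et al. (2007). Treating a state-dependent coefficient as a given signal is the *virtual system* idea of Wang and Slotine (2005), which Forni and Sepulchre (2013) apply to an electrical machine. The only estimate is the *maximum power transfer theorem* of circuit theory.

This note makes two contributions. First, we combine these tools into a proof of the passivity theorem in which the damping condition is read off term by term, together with a dissipation margin. Second, we derive the two stability results without a determinant or an invariance principle, and strengthen their conclusions from asymptotic to exponential stability. No result from the literature is used in the proofs.

Section 2 sets up the model. Section 3 proves the passivity theorem and compares the argument with earlier ones. Section 4 treats frequency regulation, Section 5 evaluates the margin in an example, and Section 6 concludes.

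## 2 The Converter Model & its Linear Circuit

### 2.1 Preliminaries

Let $\mathbf e_2=(0,1)^\top$, and let $\boldsymbol J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Then $z^\top\boldsymbol Jz=0$ and $\|\boldsymbol Jz\|=\|z\|$ in the Euclidean norm. For vectors $a,b$ and any $r>0$, expanding $\|a-2rb\|^2\ge0$ gives

$$
a^\top b\le r\|b\|^2+\frac{\|a\|^2}{4r}. \tag{1}
$$

This is the maximum power transfer theorem. A voltage source $a$ behind a resistance $r$ delivers at most its *available power* $\|a\|^2/(4r)$, whatever the current $b$.

### 2.2 Converter Model in $dq$-Frame

All AC quantities are written in the $dq$-frame attached to the modulation angle, and we omit the subscript $dq$. Consider the circuit

$$
\begin{aligned}
C_{dc}\tfrac{d}{dt}v_{dc}&=-G_{dc}v_{dc}-\tfrac{\mu}{2}\mathbf e_2^\top i+i_{dc},\\
L\tfrac{d}{dt}i&=-Ri-\omega L\boldsymbol Ji+\tfrac{\mu}{2}\mathbf e_2v_{dc}-v+v_s,\\
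C\tfrac{d}{dt}v&=-Gv-\omega C\boldsymbol Jv+i-i_l+i_s,
\end{aligned}\tag{2}
$$

with positive constants $C_{dc},G_{dc},L,R,C,G$ and a constant modulation amplitude $\mu$. The state $x=(v_{dc},i,v)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ consists of the DC voltage, the inductor current and the capacitor voltage. The input is $u=(i_{dc},-i_l)$ and the output is $y=(v_{dc},v)$. The series voltage source $v_s$ and the shunt current source $i_s$ are auxiliary.

The matching-controlled converter, which is system (10) of Arghir et al. (2018), is circuit (2) with

$$
\omega=\eta v_{dc},\qquad v_s=i_s=0, \tag{3}
$$

where $\eta>0$. Its only nonlinearity comes from (3). **For any given signal $\omega(t)$, circuit (2) is linear in $(x,u,v_s,i_s)$.**

The stored energy and the resistive loss are the positive definite forms

$$
\begin{aligned}
H(x)&=\tfrac12\left(C_{dc}v_{dc}^2+L\|i\|^2+C\|v\|^2\right),\\
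P(x)&=G_{dc}v_{dc}^2+R\|i\|^2+G\|v\|^2 .
\end{aligned}
$$

### 2.3 Passivity Objective

Let $x^*$ be an equilibrium of the converter for a constant input $u^*$, and write $\tilde x=x-x^*$, and likewise for the other variables. The converter is *strictly passive relative to* $(x^*,u^*)$ if there are positive definite functions $\mathcal V$ and $\mathcal W$, with $\mathcal V$ continuously differentiable, such that

$$
\tfrac{d}{dt}\mathcal V(\tilde x)\le\tilde u^\top\tilde y-\mathcal W(\tilde x)
$$

for all states and inputs.

## 3 Passivity by Superposition

### 3.1 Closed-Loop Strict Passivity

We begin with the power balance of the linear circuit, which involves no equilibrium.

**Lemma 1 (Power balance).** *For any signal $\omega(t)$ and any $\rho>0$, every solution of (2) satisfies*

$$
\begin{aligned}
\tfrac{d}{dt}H(x)\le{}&u^\top y-G_{dc}v_{dc}^2-(1-\rho)\left(R\|i\|^2+G\|v\|^2\right)\\
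&+\frac1\rho\left(\frac{\|v_s\|^2}{4R}+\frac{\|i_s\|^2}{4G}\right).
\end{aligned}\tag{4}
$$

**PROOF.** Multiply the equations (2) by $v_{dc}$, $i^\top$ and $v^\top$, and add. The terms with $\boldsymbol J$ vanish, and those with $\mu$ and with $i^\top v$ cancel in pairs. Hence $\frac{d}{dt}H(x)=u^\top y-P(x)+v_s^\top i+i_s^\top v$. Apply (1) to the last two terms, with $r=\rho R$ and $r=\rho G$. $\square$

The next statement is Theorem 3 of Arghir et al. (2018), with the margin (6) added.

**Theorem 2 (Strict passivity with explicit margin).** *Let $x^*=(v_{dc}^*,i^*,v^*)$ be an equilibrium of the converter (2), (3) for a constant input $u^*$, and suppose that*

$$
\frac{L^2\|i^*\|^2}{4R}+\frac{C^2\|v^*\|^2}{4G}<\frac{G_{dc}}{\eta^2}. \tag{5}
$$

*Choose $\rho\in(0,1)$ such that the left side of (5) is at most $\rho^2$ times the right side. Then, for all states and inputs,*

$$
\tfrac{d}{dt}H(\tilde x)\le\tilde u^\top\tilde y-(1-\rho)P(\tilde x). \tag{6}
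$$

*In particular, the converter is strictly passive relative to $(x^*,u^*)$.*

**PROOF.** Take any trajectory $x(t)$ and fix the signal $\omega(t)=\eta v_{dc}(t)$. The equilibrium solves (2) without auxiliary sources at the frequency $\eta v_{dc}^*=\omega-\eta\tilde v_{dc}$. It therefore solves (2) at the frequency $\omega$ with the sources

$$
v_s=\eta\tilde v_{dc}L\boldsymbol Ji^*,\qquad i_s=\eta\tilde v_{dc}C\boldsymbol Jv^* . \tag{7}
$$

By superposition, $\tilde x$ solves (2) with input $\tilde u$ and sources $-v_s,-i_s$. Their available power is

$$
\frac{\|v_s\|^2}{4R}+\frac{\|i_s\|^2}{4G}
=\eta^2\tilde v_{dc}^2\left(\frac{L^2\|i^*\|^2}{4R}+\frac{C^2\|v^*\|^2}{4G}\right)
\le\rho^2G_{dc}\tilde v_{dc}^2 .
$$

Inserting this bound into (4), written for $\tilde x$, gives (6). $\square$

This completes the proof of the main theorem, and it explains condition (5). Per unit of squared frequency error, the two terms on the left are the available powers of the two sources, and the term on the right is the loss in $G_{dc}$.

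**Remark 3 (Sharpness of the margin).** Suppose that $(i^*,v^*)\neq0$, and let $\rho^2$ equal the ratio of the two sides of (5). Take any $\tilde v_{dc}\ne0$, and set $\tilde i=-v_s/(2\rho R)$ and $\tilde v=-i_s/(2\rho G)$ with the sources (7). Every estimate above is then an equality. Thus the factor $1-\rho$ cannot be increased for the storage function $H(\tilde x)$. $\square$

**Remark 4 (Time-varying references).** The proof does not use that $x^*$ is constant. Inequality (6) therefore holds between any two trajectories $(x,u)$ and $(x^*,u^*)$ of the converter, provided that along the second one the left side of (5) never exceeds $\rho^2G_{dc}/\eta^2$. $\square$

### 3.2 Closed-Loop Exponential Stability

We close the two ports with the proportional controller and the load used by Arghir et al. (2018):

$$
i_{dc}=i_{dc,\mathrm{ref}}-K_p(v_{dc}-v_{dc,\mathrm{ref}}), \tag{8}
$$

$$
i_l=G_lv+B_l\boldsymbol Jv+s_l . \tag{9}
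$$

Here $K_p,G_l\ge0$, $B_l\in\mathbb R$, $s_l\in\mathbb R^2$ and the set-points are constant. Put

$$
\bar G_{dc}=G_{dc}+K_p,\qquad \bar G=G+G_l,\qquad i_0=i_{dc,\mathrm{ref}}+K_pv_{dc,\mathrm{ref}} .
$$

With these conductances, condition (5) becomes

$$
\frac{L^2\|i^*\|^2}{4R}+\frac{C^2\|v^*\|^2}{4\bar G}<\frac{\bar G_{dc}}{\eta^2}. \tag{10}
$$

From now on, $P$ and $\rho$ are formed with $\bar G_{dc}$ and $\bar G$.

**Corollary 5 (Exponential stability under P-control).** *Suppose that the closed loop (2), (3), (8), (9) has an equilibrium $x^*$ satisfying (10). Then $x^*$ is its only equilibrium, and every solution satisfies $H(\tilde x(t))\le e^{-2\lambda t}H(\tilde x(0))$ for all $t\geq0$, where*

$$
\lambda=(1-\rho)\min\left\{\bar G_{dc}/C_{dc},\;R/L,\;\bar G/C\right\}.
$$

**PROOF.** The closed loop is a converter with conductances $\bar G_{dc},\bar G$ and input $u=(i_0,-B_l\boldsymbol Jv-s_l)$. For this input, $\tilde u^\top\tilde y=-B_l\tilde v^\top\boldsymbol J\tilde v=0$. Theorem 2 gives

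$$
\tfrac{d}{dt}H(\tilde x)\le-(1-\rho)P(\tilde x)\le-2\lambda H(\tilde x).
$$

Hence solutions are bounded, exist for all $t\ge0$, and obey the stated estimate. Since they all converge to $x^*$, there is no other equilibrium. $\square$

### 3.3 Relation to Other Proofs

The original proof and ours use the same storage function, so they estimate the same derivative. They differ in two steps.

*(i) Error dynamics.* Arghir et al. (2018) expand the bilinear terms and work with a separate nonlinear error system, their equation (12). Here the error is another solution of circuit (2), so the power balance of that circuit applies to it directly. The closest earlier step is the splitting in equation (8) of Monshizadeh et al. (2019), which is the algebraic counterpart of (7).

*(ii) Sign of the derivative.* Arghir et al. (2018) form a $5\times5$ matrix, their equation (14), and apply Sylvester's criterion, leaving the evaluation of the minors to the reader. Proposition 9 of Monshizadeh et al. (2019), which is derived through a Legendre transform and a monotonicity argument, leads to the same matrix for this converter. A Schur complement, as in Khodabakhshloo et al. (2026, Theorem 3), shortens the test but still requires the matrix and a definiteness criterion. Here each source is bounded separately by (1), before any equilibrium is introduced.

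Inequality (1) is the elementary fact that also underlies the Schur complement. The simplification lies in using it directly, once per filter element. This removes the matrix altogether and yields the margin $1-\rho$ in the same step.

## 4 Frequency Regulation

We now replace (8) by the PID controller

$$
\begin{aligned}
\dot\xi&=v_{dc}-v_{dc,\mathrm{ref}},\\
i_{dc}&=i_{dc,\mathrm{ref}}-K_p(v_{dc}-v_{dc,\mathrm{ref}})-K_i\xi-K_d\dot v_{dc},
\end{aligned}\tag{11}
$$

with $K_i>0$ and $K_p,K_d\ge0$. Set $\omega_0=\eta v_{dc,\mathrm{ref}}$ and $\bar C_{dc}=C_{dc}+K_d$. With the load (9), the closed loop is a converter with parameters $\bar C_{dc},\bar G_{dc},\bar G$ and input

$$
u=(i_0-K_i\xi,\;-B_l\boldsymbol Jv-s_l). \tag{12}
$$

In this section, $H$ is formed with $\bar C_{dc}$. The following result contains Theorem 6 of Arghir et al. (2018).

**Theorem 6 (Exponential frequency regulation).** *Consider the closed loop (2), (3), (9), (11).*

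1. *It has exactly one equilibrium $(x^*,\xi^*)$, and its frequency there is $\omega_0$.*
2. *If this equilibrium satisfies (10), then it is globally exponentially stable.*

**PROOF.** At an equilibrium, $\dot\xi=0$ forces $v_{dc}^*=v_{dc,\mathrm{ref}}$ and hence $\omega=\omega_0$. The AC equations are then four linear equations in the four unknowns $(i,v)$, with homogeneous part

$$
Ri+\omega_0L\boldsymbol Ji+v=0,\qquad \bar Gv+(\omega_0C+B_l)\boldsymbol Jv-i=0 .
$$

Multiplying by $i^\top$ and $v^\top$ and adding gives $R\|i\|^2+\bar G\|v\|^2=0$. The homogeneous system thus has only the zero solution, so $(i^*,v^*)$ exists and is unique. Since $K_i>0$, the DC equation determines $\xi^*$. This proves the first statement.

For the second, (12) gives $\tilde u^\top\tilde y=-K_i\tilde\xi\tilde v_{dc}=-\frac{d}{dt}\big(\frac12K_i\tilde\xi^2\big)$. By Theorem 2,

$$
\tfrac{d}{dt}\left(H(\tilde x)+\tfrac12K_i\tilde\xi^2\right)\le-(1-\rho)P(\tilde x). \tag{13}
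$$

To obtain decay in $\tilde\xi$ as well, we add a small auxiliary term, a standard device (Malisoff and Mazenc, 2009). Let $q=\bar C_{dc}\tilde v_{dc}+\bar G_{dc}\tilde\xi$ and $k=K_i/\bar G_{dc}$. The DC equation reads

$$
\dot q=-kq+\ell(\tilde x),\qquad \ell(\tilde x)=k\bar C_{dc}\tilde v_{dc}-\tfrac\mu2\mathbf e_2^\top\tilde i,
$$

so (1) yields $\frac{d}{dt}q^2\le-kq^2+\ell(\tilde x)^2/k$. As $\ell$ is linear and $P$ is positive definite, there is an $\varepsilon>0$ such that $\varepsilon\ell(\tilde x)^2/k\le\frac12(1-\rho)P(\tilde x)$ for all $\tilde x$. Together with (13), this shows that $\mathcal V=H(\tilde x)+\frac12K_i\tilde\xi^2+\varepsilon q^2$ satisfies

$$
\dot{\mathcal V}\le-\tfrac12(1-\rho)P(\tilde x)-\varepsilon kq^2 .
$$

The right side vanishes only if $\tilde x=0$ and $q=0$, which forces $\tilde\xi=0$. It is therefore a negative definite quadratic form in $(\tilde x,\tilde\xi)$, while $\mathcal V$ is a positive definite one. Hence $\dot{\mathcal V}\le-c\mathcal V$ for some $c>0$, which gives global existence of solutions and global exponential stability. $\square$

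## 5 Numerical Example

We evaluate the margin for the parameters of Arghir et al. (2018, Section 5), in S.I. units:

$$
G_{dc}=R=0.1,\quad C_{dc}=10^{-3},\quad L=5\cdot10^{-4},\quad C=10^{-5},\quad \eta=0.3142,\quad K_p=1 .
$$

Consider P-control with $\bar G\ge0.1$, and an equilibrium with $\|i^*\|\le100$ and $\|v^*\|\le200$. The left side of (10) is at most $6.26\cdot10^{-3}$ and the right side exceeds $11$, so $\rho=0.024$ is admissible. The frequency error thus offsets at most $2.4\%$ of the loss $P(\tilde x)$, and Corollary 5 gives $\lambda=0.976\cdot200>195\ \mathrm{s}^{-1}$.

## 6 Conclusions

Along any trajectory, the error of a matching-controlled converter obeys the converter's own linear circuit, driven by two sources proportional to the frequency error. The damping condition of Arghir et al. (2018) says that the DC-side loss exceeds the available power of these sources. This proves their passivity theorem with an explicit margin. For the load (9) and under condition (10), it also gives global exponential stability with P or PID control. Like the original results, these statements concern a single converter in its own rotating frame.
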